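\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sh}{\operatorname{sh}}

\title{The Optimal Convergence Factor of Distributed Aggregative
Optimization with Quantized Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a strongly convex aggregative optimization problem can be
solved when every agent broadcasts one of $Q$ symbols per round. Chen and Liang
proved linear convergence for sufficiently large $Q$, with a factor that depends
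on the costs and on the network. We give an algorithm, called D-QANT, that
converges linearly under their assumptions on the costs for every $Q\ge2$, on
every strongly connected digraph, without knowing any problem constant. If the
data are twice differentiable at the optimum, its asymptotic convergence factor
is at most $Q^{-1/(4r)}$, where $r$ is the dimension of the aggregate. This
bound is independent of the condition number, the local dimension and the
network. No scheme guarantees a smaller factor on all digraphs. On complete
graphs with enough agents the optimal factor is $Q^{-1/(2r)}$. Without the
differentiability condition, no factor below one can be guaranteed on all
networks.
\end{abstract}

\section{INTRODUCTION}

Networks of agents that minimize a common cost by talking to their neighbors
arise in resource allocation, formation control and learning. Their links are
digital, so the speed of an algorithm has to be measured against the number of
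symbols that a link can carry.

For consensus optimization, quantizers with a shrinking range preserve linear
convergence \cite{Mag,Mic}. Three levels per coordinate suffice on digraphs if
the gains are small \cite{Xio}. For one worker and a server with a free
downlink, Lin, Kostina and Hassibi \cite{Lin} obtained bounds on the convergence
factor that match, in high dimension, within certain classes of gradient
methods. Curvature information weakens the dependence on the condition number
\cite{Ali,Isl}. For instance, the local quantized Newton method of \cite{Ali}
gains one digit of accuracy with a number of bits that is logarithmic in the
condition number, though quadratic in the dimension.

In aggregative optimization, introduced by Li, Xie and Hong \cite{Li}, each
agent has its own decision, and the agents are coupled through an average:
\begin{equation}\label{problem}
\min_{\bx\in\R^{Nn}} f(\bx):=\sum_{i=1}^N f_i(x_i,\chi(\bx)),\qquad
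\chi(\bx):=\frac1N\sum_{i=1}^N g_i(x_i).
\end{equation}
Here $f_i:\R^n\times\R^r\to\R$ and $g_i:\R^n\to\R^r$ belong to agent $i$. Chen
and Liang \cite{CL} proposed the algorithm D-QAGT, in which every agent
broadcasts $2r$ numbers per round, each quantized to $2L+1$ levels. Their main
theorem \cite[Theorem~3.6]{CL} gives linear convergence once $L$ exceeds a
threshold that grows with $N$ and involves the problem constants and the initial
error. The guaranteed factor is close to one if the problem is ill conditioned
or the network mixes slowly. Later work treats compression \cite{ChenC},
directed graphs \cite{ChenD} and momentum \cite{Liu}, again with rates that
depend on the costs and the network. To our knowledge, the best factor that a
given channel allows for \eqref{problem} has not been identified.

There are three obstacles to reaching it. i) Almost all transmitted symbols must
go into $2r$ numbers, so curvature information and safeguards may use only a
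vanishing fraction of the rounds. ii) Only the total cost is strongly convex, so
an agent's local optimality condition may fail to determine its decision.
iii) Nobody knows when the iterates are close enough to the optimum for a local
method to work. Our contributions are the following.

\begin{itemize}
\item We remove the threshold on the number of levels. Under the assumptions of
\cite{CL} on the costs, one bit per agent and round gives linear convergence
from any initial point on any strongly connected digraph. No convexity,
smoothness or distance constant has to be known.

\item If the data are twice differentiable at the optimum, the same algorithm
has convergence factor at most $Q^{-1/(4r)}$ with $Q$ symbols per round. For the
channel of \cite{CL} this is $(2L+1)^{-1/2}$, whatever the costs and the graph.
It is smaller than the factor guaranteed in \cite{CL} whenever that guarantee
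applies.

\item We prove converses for arbitrary deterministic schemes. The constant $4r$
cannot be improved over the class of digraphs, and $2r$ is the exact constant on
complete graphs with enough agents. The differentiability condition cannot be
omitted.
\end{itemize}

Several ingredients are borrowed. The two tracked variables come from
\cite{Li,CL}, and error feedback from \cite{Sei,Lin}. Learning the Hessian at
the optimum is the idea of \cite{Isl}, and \cite{Ali} quantizes local Newton
directions computed with a shared quantized matrix. Summing along one tree and
broadcasting along another is the standard all-reduce scheme, whose factor-two
gap to the cut-set bound is discussed in \cite{ZS}. Counting transcripts to
obtain lower bounds for optimization goes back to \cite{TL}. Our last lower
bound adapts pointer jumping \cite{NW} and its encoding by two curves
\cite{AKZ}.

Section 2 fixes the model and the assumptions. Section 3 contains the algorithm,
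its analysis and the lower bounds. Section 4 evaluates the bounds on a placement
problem, and Section 5 concludes. Three proofs are deferred to the Appendix.

\section{PRELIMINARIES AND PROBLEM FORMULATION}

\subsection{Basic notations and notions}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $(a;b)$ for a
stacked column. The partial gradients of $f_i$ are $\nabla_1f_i$ and
$\nabla_2f_i$, and $\nabla g_i\in\R^{n\times r}$ is the transposed Jacobian of
$g_i$. The uniform quantizer $[\,\cdot\,]_h$ rounds every entry to a nearest
multiple of $h$. To send $[a]_h$ means to send the integers $[a]_h/h$.
Throughout, $N\ge2$ and $d=2r$. Constants denoted by $C$ or hidden in $O(\cdot)$
may depend on the instance, the initial point, the graph and the alphabet.

\subsection{Graph theory}

The agents are the nodes of a digraph $\mathcal G$, which they know. In each
round $k=1,2,\dots$, every agent sends one symbol from $\{0,\dots,Q-1\}$,
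$Q\ge2$, and all its out-neighbors receive this symbol. The channel of \cite{CL}
is the case $Q=(2L+1)^{2r}$.

\begin{assumption}\label{A1}
The digraph $\mathcal G$ is strongly connected.
\end{assumption}

We use two standard communication routines.

\begin{lemma}\label{comm}
Let Assumption~\ref{A1} hold.

i) (Exchange.) If each agent holds a fixed number of integers of modulus at most
$M$, all agents can learn all of them in $O(\log(M+2))$ rounds, without knowing
$M$ in advance.

ii) (Sum and broadcast.) Fix an agent $j$ and an integer $\ell$. If the other
agents hold integers whose sum has modulus less than $Q^\ell/2$, then $j$ can
learn the sum in $\ell+N$ rounds. In the same time, $j$ can deliver an integer
of modulus less than $Q^\ell/2$ to all agents.
\end{lemma}

\begin{proof}
i) One bit travels from any agent to all others in $N-1$ rounds. The agents take
turns and use a self-delimiting binary code, so everyone knows when the exchange
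ends.

ii) Work modulo $Q^\ell$, least significant digit first, on a spanning tree
directed towards $j$. An agent at depth $p\ge1$ sends the $q$th digit of the sum
over its subtree in round $N-p+q$. It has received the $q$th digits of its
children one round earlier, and it keeps the carry. To broadcast, forward the
digits as they arrive along a spanning tree directed away from $j$.
\end{proof}

\subsection{Problem formulations}

A \emph{scheme} is any set of deterministic rules by which each agent computes
its next symbol, and its decision $x_i(k)$ after round $k$, from its own data
and the symbols received so far. Local computation is exact and free. The rules
are assumed to be Borel measurable in the parameters of the instances that we
construct. The \emph{convergence factor} of a scheme on an instance with
minimizer $\bx^*$ is
\[
\limsup_{k\to\infty}\|\bx(k)-\bx^*\|^{1/k}.
\]
The index $k$ counts every communication round, including those of inner loops.

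\medskip\noindent\textbf{Example 1:} (Placement) Let $n=r=2$, $g_i(x_i)=x_i$ and
$f_i(x_i,z)=100\|x_i-a_i\|^2+\|x_i-z\|^2$. Each agent wants to be near a private
site $a_i$ and near the center of the group.

\medskip\noindent\textbf{Example 2:} (A balancing agent) Let $n=r=1$,
$g_i(x_i)=x_i$, $f_1=(z-a_1)^2$, and $f_i=(x_i-a_i)^2$ for $i\ge2$. Then $f$ is
strongly convex and $x_1^*=Na_1-\sum_{i\ge2}a_i$. At the optimum, the aggregate
is $a_1$ and the average of the $\nabla_2f_i$ is $0$. These two values do not
tell agent 1 its decision. An optimal scheme has to handle such agents at no
extra cost.

\medskip
Put
\[
Y(\bx,z)=\frac1N\sum_{j=1}^N\nabla_2f_j(x_j,z),\qquad
G_i(\bx,z)=\nabla_1f_i(x_i,z)+\nabla g_i(x_i)Y(\bx,z).
\]

\begin{assumption}\label{A2}
The functions $f_i$ and $g_i$ are differentiable, and

i) $f$ is $\mu$-strongly convex for some $\mu>0$;

ii) the maps $G_i$ and $\nabla_2f_i$ are locally Lipschitz;

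iii) the maps $\nabla g_i$ are locally bounded.
\end{assumption}

These conditions are contained in Assumption~2 of \cite{CL}, as explained there
in formula (2). They imply that $g_i$ and
$\nabla_{x_i}f(\bx)=G_i(\bx,\chi(\bx))$ are Lipschitz on bounded sets. The sharp
rate needs one more condition, at a single point.

\begin{assumption}\label{A3}
For each $i$, $\nabla f_i$ is differentiable at $(x_i^*,\chi(\bx^*))$, and
$\nabla g_i$ is differentiable at $x_i^*$.
\end{assumption}

All $C^2$ data satisfy Assumption~\ref{A3}, and in particular both examples do.

\section{Main Result}

We first construct the algorithm, then bound its convergence factor, and finally
show that the bound is optimal.

\subsection{Distributed quantized algorithm}

All agents keep the same vector $w=(z;y)\in\R^d$, which estimates $\chi$ and
$Y$. Let $u=(\bx;w)$ and $u_i=(x_i;w)=S_iu$, where $S_i$ selects coordinates.
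Agent $i$ can evaluate $\Phi_i=(T_i;c_i)$, where
\[
T_i(u_i)=\nabla_1f_i(x_i,z)+\nabla g_i(x_i)y,\qquad
c_i(u_i)=\big(g_i(x_i)-z;\ \nabla_2f_i(x_i,z)-y\big).
\]
Write $T=(T_1;\dots;T_N)$. The map
\[
F(u)=\sum_iS_i^T\Phi_i(u_i)=\Big(T(u);\ \sum_ic_i(u_i)\Big)
\]
vanishes at $u^*=(\bx^*;\chi(\bx^*);Y(\bx^*,\chi(\bx^*)))$.

The individual vectors $c_i(u_i^*)$ need not vanish. Agent $i$ therefore also
keeps a tracking variable $s_i\in\R^d$. A \emph{state} is a pair $(u,s)$ such
that
\begin{equation}\label{inv}
\sum_is_i=\sum_ic_i(u_i).
\end{equation}
Its local residuals are $e_i=(T_i(u_i);s_i)$, and we put $R=\max_i\|e_i\|$. Thus
\begin{equation}\label{FR}
F(u)=\sum_iS_i^Te_i,\qquad \|F(u)\|\le NR .
\end{equation}
The algorithm maintains a common bound $\delta\ge R$ and lowers it by two kinds
of steps.

\medskip\noindent\textbf{Gradient step} $\mathrm{GT}(J,\delta)$\textbf{:}
Let $h=\delta/J$. In an \emph{averaging}, the agents exchange the $[s_i]_h$,
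compute $a=\frac1N\sum_i[s_i]_h$, and set
\begin{equation}\label{avg}
w^+=w+a,\qquad s_i^+=s_i-[s_i]_h+a+c_i(x_i,w^+)-c_i(x_i,w).
\end{equation}
In a \emph{descent}, they set
\begin{equation}\label{desc}
x_i^+=x_i-T_i(u_i)/J,\qquad s_i^+=s_i+c_i(x_i^+,w)-c_i(x_i,w).
\end{equation}
Both operations preserve \eqref{inv}. The step $\mathrm{GT}(J,\delta)$ starts
with two averagings. It then performs $J^2$ descents, each followed by two
averagings.

\medskip\noindent\textbf{Model of precision $t$:}
Agent $i$ forms the matrix $P_i$ with columns
\[
\big[\big(\Phi_i(u_i+\delta b)-\Phi_i(u_i)\big)/\delta\big]_{2^{-t}},
\]
where $b$ runs through the standard basis of $\R^{n+d}$. These matrices are
exchanged, and everyone computes
\begin{equation}\label{Lam}
P=\sum_iS_i^TP_iS_i,\qquad
\Lambda=\max\Big\{2Nd,\ \sum_i\|P_i\|,\ 2\|P^{-1}\|\Big\}\ge8,
\end{equation}
with $\Lambda=\infty$ if $P$ is singular.

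\medskip
Suppose that $\Lambda<\infty$. We want to compute the Newton direction
$(\xi_1;\dots;\xi_N;\omega)=-P^{-1}F(u)$ with only $d$ scalar sums and $d$
scalar broadcasts. Write the first $n$ rows of $P_i$ as $[D_i\ E_i]$, with $D_i$
square. Then
\begin{equation}\label{row}
D_i\xi_i+E_i\omega=-T_i .
\end{equation}
As Example 2 shows, $D_i$ may be singular. The remedy is to let each nearly
singular direction have its own sum, delivered to the agent concerned.

Fix, by a common rule, a singular value decomposition of each $D_i$. It consists
of $n$ triples $(\sigma,p,q)$ with $p^TD_i=\sigma q^T$, where the $p$'s and the
$q$'s form orthonormal bases. Call a triple \emph{small} if
$\sigma\le1/\Lambda$. Number the small triples of all agents by $a=1,\dots,d'$,
let $j(a)$ be the agent that owns triple $a$, and put
\[
v_a=E_{j(a)}^Tp_a,\qquad \theta_a=q_a^T\xi_{j(a)},\qquad
\beta_a=-p_a^TT_{j(a)},\qquad \tau_a=-\sigma_a .
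\]
We show in the proof of Lemma~\ref{newton} that these $v_a\in\R^d$ are linearly
independent. Let $v_{d'+1},\dots,v_d$ be a commonly chosen orthonormal basis of
their orthogonal complement. For $a>d'$ put $j(a)=1$, $\theta_a=v_a^T\omega$,
$\beta_a=0$ and $\tau_a=1$. By \eqref{row},
\begin{equation}\label{phi}
\varphi_a:=v_a^T\omega=\beta_a+\tau_a\theta_a,\qquad a=1,\dots,d.
\end{equation}
Each $\theta_a$ is the component of $-P^{-1}F(u)$ along a known unit vector. By
\eqref{FR}, $\theta_a=\sum_i\theta_{ai}$, where $\theta_{ai}$ is the same
component of $-P^{-1}S_i^Te_i$ and is known to agent $i$.

\medskip\noindent\textbf{Encoder:}
Given an integer $m\ge1$, let $h=\delta\Lambda^{-m-6}$ and
$\ell=\lceil(m+8)\log_Q\Lambda\rceil$. For $a=1,\dots,d$ in turn, agent $j(a)$
uses Lemma~\ref{comm}\,ii) to obtain
\[
\tilde\theta_a=\theta_{a,j(a)}+\sum_{i\ne j(a)}[\theta_{ai}]_h
\]
and to broadcast $\tilde\varphi_a=[\beta_a+\tau_a\tilde\theta_a]_h$.

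On a complete graph the two phases are merged. Agent $j(a)$ sends
$[\beta_a+\tau_a\theta_{a,j(a)}]_h$ while every other agent sends
$[\theta_{ai}]_h$. Then $\tilde\varphi_a$ is defined as the first number plus
$\tau_a$ times the sum of the others.

\medskip\noindent\textbf{Decoder:}
Every agent solves $v_a^T\tilde\omega=\tilde\varphi_a$, $a=1,\dots,d$. Agent $i$
defines $\tilde\xi_i$ by $q_a^T\tilde\xi_i=\tilde\theta_a$ for its small
triples, and by $q^T\tilde\xi_i=-p^T(T_i+E_i\tilde\omega)/\sigma$ for its other
triples. Let $\Delta=(\tilde\xi_1;\dots;\tilde\xi_N;\tilde\omega)$.

\medskip
Without rounding, the decoder would return $-P^{-1}F(u)$, by \eqref{row} and
\eqref{phi}. Its error is a linear function of the rounding errors, with
coefficients that depend only on the common model. Let $\rho_i$ be the part
caused by the roundings of agent $i$. Then agent $i$ can compute $\rho_i$, and
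\begin{equation}\label{Delta}
\Delta=-P^{-1}F(u)+\sum_i\rho_i .
\end{equation}

\medskip\noindent\textbf{Newton step} $\mathrm{NT}(m,\delta)$\textbf{:}
Run the encoder and the decoder, and set
\begin{equation}\label{NT}
\begin{gathered}
u^+=u+\Delta,\qquad \eta_i=\Phi_i(u_i^+)-\Phi_i(u_i)-P_iS_i\Delta,\\
s_i^+=\text{the last $d$ entries of }S_i^T\eta_i+P\rho_i .
\end{gathered}
\end{equation}

\medskip\noindent\textbf{Test with target $\delta'$ and radius $\varrho$:}
Given a candidate $(u^+,s^+)$, agent $i$ checks whether $\|e_i^+\|\le\delta'$
and $\|u_i^+-\bar u_i\|\le\varrho$, where $\bar u$ is the anchor set below. The
$N$ answers are exchanged. If all are positive, the candidate is accepted and
$\delta$ is replaced by $\delta'$. Otherwise the candidate is discarded.

\begin{center}
\begin{tabular}{p{0.94\linewidth}}
\toprule
\textbf{Algorithm 1:} Distributed Quantized Aggregative Newton Tracking (D-QANT)\\
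\midrule
For the \emph{epochs} $J=1,2,\dots$:

\smallskip
1. Start from $\bx=\bx(0)$, $w=0$, $s_i=c_i(u_i)$, and run $\mathrm{GT}(J,1)$.
If the result has $R>1$, go to the next epoch. Otherwise accept it and set
$\bar u=u$, $\delta=1$, $m=1$.

\smallskip
2. For the \emph{cycles} $t=1,2,\dots$:
\begin{enumerate}
\item[(a)] Repeat $t$ times: run $\mathrm{GT}(J,\delta)$ and test it with target
$\delta/2$ and radius $1$. If a test fails, go to the next epoch.
\item[(b)] Build the model of precision $t$.
\item[(c)] If $\Lambda^m\le2^t$, repeat $t$ times, stopping at the first
failure: run $\mathrm{NT}(m,\delta)$ and test it with target
$\delta\Lambda^{-m}$ and radius $2$.
\item[(d)] If $t$ Newton steps were accepted, call the cycle \emph{successful}
and replace $m$ by $m+1$. Otherwise replace $m$ by $\max\{1,m-1\}$.
\end{enumerate}
The decision $x_i(k)$ is taken from the last state accepted by round $k$, and
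equals $x_i(0)$ if there is none.\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}
D-QANT evaluates only $\nabla f_i$, $g_i$ and $\nabla g_i$, and has no parameter
to tune. In other respects it asks more than D-QAGT. The agents route messages
on a known graph, share rounded difference quotients, and invert a matrix of
order $Nn+2r$ once per cycle. The resource optimized here is communication.
\end{remark}

\subsection{Convergence analysis}

The first lemma shows that the residual controls the distance to the optimum.

\begin{lemma}\label{error}
Under Assumption~\ref{A2}, for every bounded set there is a constant $C$ such
that all $u$ in this set satisfy
\begin{align}
\|T(u)-\nabla f(\bx)\|&\le C\Big\|\sum_ic_i(u_i)\Big\|,\label{e1}\\
\|u-u^*\|&\le C\|F(u)\|,\label{e2}\\
\|\Phi_i(u_i)-\Phi_i(u_i^*)\|&\le C\|u-u^*\|.\label{e3}
\end{align}
\end{lemma}

\begin{proof}
By definition,
\begin{equation}\label{sumc}
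\sum_ic_i(u_i)=N\big(\chi(\bx)-z;\ Y(\bx,z)-y\big)
\end{equation}
and
\[
T_i(u_i)-\nabla_{x_i}f(\bx)=G_i(\bx,z)-G_i(\bx,\chi(\bx))
+\nabla g_i(x_i)\big(y-Y(\bx,z)\big).
\]
This gives \eqref{e1}. Hence
$\mu\|\bx-\bx^*\|\le\|\nabla f(\bx)\|\le C\|F(u)\|$. Since $\chi$ and $Y$ are
Lipschitz on bounded sets, \eqref{sumc} gives a bound of the same form first for
$z-z^*$ and then for $y-y^*$. This is \eqref{e2}. Finally, $c_i$ and $\nabla f$
are Lipschitz on bounded sets, and $\sum_ic_i$, $\nabla f$ and $T$ vanish at the
optimum. So \eqref{e3} follows from \eqref{e1}.
\end{proof}

The next two lemmas give the progress and the cost of the two kinds of steps.

\begin{lemma}\label{grad}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Let $\mathrm{GT}(J,\delta)$, with
$0<\delta\le1$, start in a fixed bounded set of states.

i) There are $C$ and $J_0$, independent of $J$ and $\delta$, such that for
$J\ge J_0$ the result satisfies
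\[
\|u^+-u^*\|+R^+\le C\big(e^{-\mu J/2}\|\bx-\bx^*\|+\delta/J\big).
\]

ii) For each fixed $J\ge1$, if $R\le\delta$, the step takes a number of rounds
that is bounded independently of $\delta$ and of the starting state.
\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{apgrad}.
\end{proof}

From now on, $\nu=2r$ if $\mathcal G$ is complete, and $\nu=4r$ otherwise.

\begin{lemma}\label{newton}
Let Assumption~\ref{A1} hold, and let $\Lambda<\infty$ and $R\le\delta$. Then
$\mathrm{NT}(m,\delta)$ is well defined and takes at most
$\nu\big((m+8)\log_Q\Lambda+N+1\big)$ rounds. Its result satisfies \eqref{inv}
and
\[
\|\Delta\|\le\Lambda^2\delta,\qquad
\|e_i^+\|\le\|\eta_i\|+\delta\Lambda^{-m-1}.
\]
\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{apnewton}.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{main}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $Q\ge2$ and $\bx(0)$ be
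arbitrary.

i) D-QANT converges linearly to $\bx^*$.

ii) If Assumption~\ref{A3} also holds, then
\[
\limsup_{k\to\infty}\|\bx(k)-\bx^*\|^{1/k}\le Q^{-1/\nu}\le Q^{-1/(4r)} .
\]

iii) If the $f_i$ and $g_i$ have H\"older continuous second derivatives near the
optimum, then $\|\bx(k)-\bx^*\|\le Q^{-k/\nu+O(k^{2/3})}$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} We show that some epoch never ends. Apply
Lemma~\ref{grad}\,i) to the initial state. For large $J$, line 1 of the
algorithm gives $R\le1$ and $\|\bar u-u^*\|\le1/2$. Every state accepted in such
an epoch has $\|u_i-u_i^*\|\le3$ for all $i$, and $R\le\delta\le1$. These states
lie in a bounded set that does not depend on $J$. On this set,
$\|\bx-\bx^*\|\le C\delta$ by \eqref{FR} and \eqref{e2}. By
Lemma~\ref{grad}\,i), for all large $J$ every gradient step in (a) gives
\[
\|u^+-u^*\|+R^+\le C(e^{-\mu J/2}+1/J)\,\delta\le\delta/2
\]
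and passes its test. So the algorithm stays forever in such an epoch or in an
earlier one.

We work in this last epoch from now on, and do not assume that its $J$ is large.
Its accepted states are bounded, because of the tests. Hence they satisfy
\begin{equation}\label{dist}
\|u-u^*\|\le C\delta .
\end{equation}

\textbf{Step 2.} We count rounds. Let $\Gamma(k)$ be the value of
$\log_Q(1/\delta)$ after round $k$, and let $\bar t$ be the cycle containing
round $k$. Part (a) of the earlier cycles gives
\begin{equation}\label{gain0}
\Gamma(k)\ge\tfrac12\bar t(\bar t-1)\log_Q2 .
\end{equation}
A test takes $O(1)$ rounds. In cycle $t$, part (a) takes $O(t)$ rounds by
Lemma~\ref{grad}\,ii). The difference quotients in (b) are bounded, by
\eqref{e3} and \eqref{dist}, so (b) takes $O(t)$ rounds by
Lemma~\ref{comm}\,i). Since $\Lambda^m\le2^t$ in (c), a single Newton step takes
$O(t)$ rounds. Each cycle has at most one rejected Newton step, at most one step
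is unfinished at round $k$, and at most $\bar t^{\,2}$ Newton steps have been
accepted. Lemma~\ref{newton} therefore gives
\begin{equation}\label{count}
k\le O(\bar t^{\,2})+\nu\sum(m+8)\log_Q\Lambda ,
\end{equation}
where the sum runs over the accepted Newton steps. Each of them raises $\Gamma$
by $m\log_Q\Lambda$, so the sum is at most $9\Gamma(k)$. With \eqref{gain0} we
obtain $k=O(\Gamma(k)+1)$. Now i) follows from \eqref{dist}.

\textbf{Step 3.} Let Assumption~\ref{A3} hold. We show that $m$ tends to
infinity. Each $\Phi_i$ has a derivative $P_i^*$ at $u_i^*$, so
\[
\varpi(\varrho)=\max_i\sup_{0<\|v\|\le\varrho}
\frac{\|\Phi_i(u_i^*+v)-\Phi_i(u_i^*)-P_i^*v\|}{\|v\|}
\]
decreases to $0$ as $\varrho\downarrow0$. The derivative
$\sum_iS_i^TP_i^*S_i$ of $F$ at $u^*$ is invertible, by \eqref{e2}.

In parts (b) and (c) of cycle $t$ we have $\delta\le2^{-t}$. By \eqref{dist},
the points used in (b) are within $O(\delta)$ of $u_i^*$, so $P_i\to P_i^*$.
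Hence $\Lambda\le\Lambda_0$ for a constant $\Lambda_0$ and all large $t$. For
such $t$ we have $\|\Delta\|\le\Lambda_0^2\delta$. Thus every point at which
$\Phi_i$ is evaluated in (b) or (c) is within $C_1\delta$ of $u_i^*$, where
$\delta$ is the current bound and $C_1$ is a constant. Put
$\epsilon_t=\varpi(C_12^{-t})+2^{-t}$. Then $\|P_i-P_i^*\|=O(\epsilon_t)$, and
in each Newton step of the cycle
\[
\|\eta_i\|\le2C_1\delta\,\varpi(C_1\delta)+\|P_i-P_i^*\|\,\|\Delta\|
\le C_2\epsilon_t\delta
\]
for a constant $C_2\ge1$.

The states accepted in (a) converge to $u^*$, so $\|u_i^*-\bar u_i\|\le1$. The
radius condition in (c) therefore holds for large $t$. Suppose that $t$ is large
and
\begin{equation}\label{succ}
2C_2\epsilon_t\Lambda_0^m\le1 .
\end{equation}
Then $\Lambda^m\le2^t$, and Lemma~\ref{newton} gives
$R^+\le(\frac12+\frac18)\delta\Lambda^{-m}$ in each Newton step. So the cycle is
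successful.

Let $m_t$ be the value of $m$ used in cycle $t$, and fix an integer $M$. For all
large $t$, every $m\le M$ satisfies \eqref{succ}. From then on, $m_t$ increases
until it exceeds $M$, and it never again falls below $M$. Hence $m_t\to\infty$.

\textbf{Step 4.} We show that the overhead is negligible. Since $\Lambda$ is
eventually bounded, \eqref{count} improves to
\begin{equation}\label{count2}
k\le\nu\,\Gamma(k)+O(\bar t^{\,2}).
\end{equation}
All but finitely many unsuccessful cycles lower $m$ by one, and $m$ stays
positive. So at least $\bar t/2-O(1)$ completed cycles are successful, and at
least $\bar t/4-O(1)$ of these have $t\ge\bar t/4$. A successful cycle raises
$\Gamma$ by at least $t\,m_t\log_Q8$. Thus, for some $c>0$ and all large $k$,
\begin{equation}\label{gain1}
\Gamma(k)\ge c\,\bar t^{\,2}\min_{t\ge\bar t/4}m_t .
\end{equation}
It follows that $\bar t^{\,2}=o(\Gamma(k))$ and $k\le(\nu+o(1))\Gamma(k)$.
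Together with \eqref{dist}, this proves ii).

In case iii), $\varpi(\varrho)$ is bounded by a constant times a positive power
of $\varrho$, so $\epsilon_t$ decays geometrically. There are then $c'\in(0,1]$
and $t_0$ such that a cycle $t\ge t_0$ is successful whenever $m_t\le c't$. For
$t\ge t_0$, either $m_{t+1}=m_t+1$ or $m_{t+1}>c't-1$. By induction,
$m_t\ge c'(t-t_0)-2$. Now \eqref{gain1} gives
$\bar t^{\,2}=O(\Gamma(k)^{2/3})$, and \eqref{count2} gives
$\Gamma(k)\ge k/\nu-O(k^{2/3})$.
\end{proof}

\begin{remark}
For $Q=(2L+1)^{2r}$, the factor in ii) is at most $(2L+1)^{-1/2}$, and at most
$(2L+1)^{-1}$ on complete graphs. In the notation of \cite[Theorem~3.6]{CL}, the
factor $\gamma$ is guaranteed there only when $L\ge\zeta C_0/(l_0\gamma)$. The
constants of that theorem satisfy $\zeta\ge2$, $C_0\ge3\sqrt3\,C_1/\gamma$ and
$C_1\ge2\sqrt{Nr}\,l_0$. This forces $L>20\sqrt{Nr}/\gamma^2$, and so
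$(2L+1)^{-1/2}<\gamma/6$.

Two limits of Theorem~\ref{main} should be kept in mind. Parts ii) and iii) are
asymptotic, and the transient depends on the instance and the network. In part
i) we claim no particular value of the factor.
\end{remark}

\subsection{Optimality of the rate}

Let $n_0=\lceil2r/n\rceil$ and $N>n_0$. The next theorem needs only quadratic
costs with a fixed Hessian.

\begin{theorem}\label{lower}
Let $\mathcal G$ be any digraph and $K=1$, or let $\mathcal G$ be the directed
cycle and $K=\lfloor N/(n_0+1)\rfloor$. There is a family of instances, indexed
by $\lambda\in[0,1]^{dK}$ and satisfying Assumptions~\ref{A2} and~\ref{A3}, such
that every scheme started at $\bx(0)=0$ satisfies, for almost every $\lambda$,
\[
\liminf_{k\to\infty}\|\bx(k)-\bx^*\|^{1/k}\ge Q^{-1/(4r-2r/K)} .
\]
\end{theorem}

\begin{proof}
\textbf{Step 1.} We construct the family. Choose $K$ disjoint groups, each with
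one \emph{source} and $n_0$ \emph{observers}. On the cycle, the observers are
the agents that immediately follow their source. Source $j$ has the private
parameter $\lambda_j=(a_j;b_j)\in[0,1]^{2r}$, the cost
$\frac12\|x\|^2+b_j^Tz$, and the constant map $g\equiv a_j$.

Select $2r$ of the decision coordinates of the observers in group $j$, and call
them $\alpha_{jl}$ and $\beta_{jl}$, $l=1,\dots,r$. The coordinate $\alpha_{jl}$
contributes $\frac12(\alpha_{jl}-z_l)^2$ to the cost of its holder. Every other
coordinate of an agent that is not a source contributes half its square. For
such an agent, the $l$th entry of $g_i$ is $\beta_{jl}$ if it holds this
coordinate, and $0$ otherwise. With $a=\sum_ja_j$ and $b=\sum_jb_j$, we get
$\chi=(a+\sum_j\beta_j)/N$ and
\[
f=\tfrac12\sum_j\big(\|\alpha_j-\chi\|^2+\|\beta_j\|^2\big)+b^T\chi
+\tfrac12\|\text{remaining coordinates}\|^2 .
\]
This is a strongly convex quadratic. Its minimizer has $\beta_j^*=-b/N$ and
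$\alpha_j^*=\chi(\bx^*)$. Hence, for every $j$,
\begin{equation}\label{read}
\Sigma:=\sum_i\lambda_i=\big(N\alpha_j^*-K\beta_j^*;\ -N\beta_j^*\big).
\end{equation}

\textbf{Step 2.} Fix $k$ and $\varepsilon>0$. Let $A$ be the set of $\lambda$
with $\|\bx(k)-\bx^*\|\le\varepsilon/(2N)$, and suppose that $p=\vol A>0$. Let
$M_j$ be the word formed by the first $k$ symbols of source $j$. In both cases
of the theorem, the decisions of the observers in group $j$ at time $k$ depend
only on $M_j$. By \eqref{read}, there are functions $\hat\Sigma_j$ such that
\begin{equation}\label{est}
\|\hat\Sigma_j(M_j)-\Sigma\|_\infty\le\varepsilon\quad\text{on }A,
\qquad j=1,\dots,K.
\end{equation}

A tuple $(M_1,\dots,M_K)$ determines the first $k$ symbols of all agents. By
induction on the rounds, it occurs exactly when each source $j$, fed with these
symbols, emits $M_j$. So the parameters that produce it form a product set
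$B=B_1\times\dots\times B_K$. Call $B$ \emph{heavy} if
$\vol(A\cap B)\ge\frac p2\vol B>0$. The heavy sets cover a part of $A$ of volume
at least $p/2$. Integrating first over $\lambda_j$ and using \eqref{est}, we
find
\[
\vol(A\cap B)\le(2\varepsilon)^d\prod_{i\ne j}\vol B_i .
\]
Thus each factor of a heavy set has volume at most $v=2(2\varepsilon)^d/p$, and
the set itself has volume at most $v^K$.

\textbf{Step 3.} Tile $\R^d$ by a grid of half-open cubes $Z$ of side
$2\varepsilon$. Let $n_j(Z)$ be the number of words $M_j$ for which
$\hat\Sigma_j(M_j)$ is within $\varepsilon$ of a point of $Z$ in the maximum
norm. Then $\sum_Zn_j(Z)\le2^dQ^k$.

Let $p_Z$ be the volume of the set of $\lambda\in A$ that lie in a heavy set and
have $\Sigma\in Z$. Integration over $\lambda_1$ gives $p_Z\le(2\varepsilon)^d$.
By \eqref{est}, also $p_Z\le v^K\prod_jn_j(Z)$. Multiply these bounds with
exponents $1-1/K$ and $1/K$, and use the inequality of arithmetic and geometric
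means:
\[
p_Z\le(2\varepsilon)^{d(1-1/K)}\,\frac vK\sum_jn_j(Z).
\]
Since $\sum_Zp_Z\ge p/2$, we obtain
\[
p^2\le2^{d+2}(2\varepsilon)^{d(2-1/K)}Q^k .
\]
Take $\varepsilon=2N\gamma^k$ with $0<\gamma<Q^{-1/(d(2-1/K))}$. Then $p$ is
summable in $k$. By the Borel--Cantelli lemma, almost every $\lambda$ satisfies
$\|\bx(k)-\bx^*\|>\gamma^k$ for all large $k$. Let $\gamma$ increase to the
bound along a sequence.
\end{proof}

Define $\gamma^*(\mathcal G)$ as the infimum, over all schemes, of the worst
convergence factor on instances satisfying Assumptions~\ref{A2} and~\ref{A3}.
Theorems~\ref{main} and~\ref{lower}, with $N\to\infty$ for the cycle, give the
following.

\begin{corollary}
Fix $n,r\ge1$ and $Q\ge2$. Every strongly connected digraph with $N>n_0$
satisfies
\[
Q^{-1/(2r)}\le\gamma^*(\mathcal G)\le Q^{-1/(4r)} .
\]
The left inequality is an equality for complete graphs, and
$\sup_{\mathcal G}\gamma^*(\mathcal G)=Q^{-1/(4r)}$.
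\end{corollary}

Finally, Assumption~\ref{A3} cannot be omitted from Theorem~\ref{main}\,ii),
whatever algorithm is used.

\begin{theorem}\label{rough}
Let $n=r=1$, let $\mathcal G$ be the directed cycle, and put
$N_0=\lfloor N/2\rfloor$. For every scheme started at $\bx(0)=0$ there is an
instance satisfying Assumption~\ref{A2}, with $f$ being $\frac12$-strongly
convex and $\frac32$-smooth, on which the convergence factor is at least
\[
\big(288\lceil N_0\log_2Q\rceil\big)^{-1/N_0}.
\]
For fixed $Q$, this bound tends to $1$ as $N\to\infty$.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{aprough}.
\end{proof}

\section{Illustration}

The placement problem of Example 1 has $r=2$ and quadratic costs, so all parts
of Theorem~\ref{main} apply. The table lists the resulting bounds on the
convergence factor, which hold for any number of agents. They are values of the
proved asymptotic bounds. We report no simulation.

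\begin{center}
\begin{tabular}{lcc}
\toprule
Message per agent and round & Any strongly connected digraph & Complete graph\\
\midrule
one bit, $Q=2$ & $0.917$ & $0.841$\\
one ternary symbol, $Q=3$ & $0.872$ & $0.760$\\
$L=1$, $Q=3^4$ & $0.577$ & $0.333$\\
$L=10$, $Q=21^4$ & $0.218$ & $0.048$\\
\bottomrule
\end{tabular}
\end{center}

For comparison, the planar placement experiment in \cite{CL} uses $L=10$ and
shrinks its quantizer by $e^{-0.1}\approx0.905$ per round. Asymptotically, a
single ternary symbol per round already gives a smaller factor.

\section{Conclusion}

One bit per round suffices for linear convergence in strongly convex aggregative
optimization, without knowledge of the problem constants. When the data are
twice differentiable at the optimum, the best factor that can be guaranteed on
all strongly connected digraphs is exactly $Q^{-1/(4r)}$, and D-QANT attains it.
For merely Lipschitz gradients, the factor must depend on the network. We have
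not determined $\gamma^*(\mathcal G)$ exactly for every individual graph, nor the
shortest possible transient.

\section{Appendix}

\subsection{Proof of Lemma~\ref{grad}}\label{apgrad}

\textbf{Step 1.} We examine two consecutive averagings. Let $X$ be a closed ball
about $\bx^*$, of radius at least $1$, that contains all starting decisions.
Suppose that $\bx\in X$. Writing $a=(a^z;a^y)$, we can restate \eqref{avg} as
\begin{equation}\label{avg2}
s_i^+=s_i-[s_i]_h+\big(0;\ \nabla_2f_i(x_i,z+a^z)-\nabla_2f_i(x_i,z)\big).
\end{equation}
By \eqref{inv} and \eqref{sumc}, $\|a^z-(\chi(\bx)-z)\|_\infty\le h/2$. Hence
$\|z-\chi(\bx)\|_\infty\le h/2$ after any averaging. In the second averaging,
both $z$ and $z+a^z$ therefore lie within $h/2\le1/2$ of $\chi(\bx)$ in the
maximum norm, and \eqref{avg2} gives $\|s_i^+\|\le Ch$. Here $C$ depends on $X$,
but not on the earlier values of $w$ and $s$.

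By \eqref{inv} and \eqref{sumc}, $w$ now lies in a bounded set determined by
$X$. So \eqref{e1} gives a constant $C'$ such that, after two averagings,
\begin{equation}\label{aligned}
\max_i\|s_i\|\le C'h,\qquad \|T(u)-\nabla f(\bx)\|\le C'h .
\end{equation}

\textbf{Step 2.} We prove i). Let $l$ be a Lipschitz constant of $\nabla f$ on
$X$. For $J\ge l^2/\mu$ and $\bx\in X$,
\[
\|\bx-\nabla f(\bx)/J-\bx^*\|^2
\le\Big(1-\frac{2\mu}J+\frac{l^2}{J^2}\Big)\|\bx-\bx^*\|^2
\le\Big(1-\frac{\mu}{2J}\Big)^2\|\bx-\bx^*\|^2 .
\]
By \eqref{aligned}, each descent from a point of $X$ satisfies
\[
\|\bx^+-\bx^*\|\le\Big(1-\frac\mu{2J}\Big)\|\bx-\bx^*\|+\frac{C'h}J .
\]
If also $J\ge2C'/\mu$, then $2C'h/\mu\le1$, and all iterates stay in $X$. After
$J^2$ descents, the distance to $\bx^*$ is at most
$e^{-\mu J/2}\|\bx-\bx^*\|+2C'h/\mu$, where $\bx$ is the starting decision. The
bound on $R^+$ follows from \eqref{aligned} and the Lipschitz continuity of
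$\nabla f$. The bound on $\|u^+-u^*\|$ then follows from \eqref{FR} and
\eqref{e2}.

\textbf{Step 3.} We prove ii), with constants that may depend on $J$. Initially,
$R$ and $\|u-u^*\|$ are $O(\delta)$, by \eqref{e2}. If this holds before an
averaging or a descent, the operation moves $u$ by $O(\delta)$. It also changes
$s_i$ by $O(\delta)$, since $c_i$ is Lipschitz on bounded sets. By \eqref{e3},
the new $T_i$ is $O(\delta)$. So the property persists through the fixed number
of operations. All exchanged integers $[s_i]_h/h$ are therefore bounded, and
Lemma~\ref{comm}\,i) applies. \qed

\subsection{Proof of Lemma~\ref{newton}}\label{apnewton}

\textbf{Step 1.} We show that the decoder is well defined. For
$\lambda\in\R^{d'}$, let $\pi\in\R^{Nn+d}$ have $i$th block
$\sum_{a\le d',\,j(a)=i}\lambda_ap_a$ and last block $0$. Then
$\|\pi\|=\|\lambda\|$, and \eqref{Lam} gives
\[
\frac{4\|\lambda\|^2}{\Lambda^2}\le\|P^T\pi\|^2
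=\sum_{a\le d'}\lambda_a^2\sigma_a^2+\Big\|\sum_{a\le d'}\lambda_av_a\Big\|^2
\le\frac{\|\lambda\|^2}{\Lambda^2}+\Big\|\sum_{a\le d'}\lambda_av_a\Big\|^2 .
\]
So $v_1,\dots,v_{d'}$ are linearly independent, and $d'\le d$. The remaining
$v_a$ are orthonormal and orthogonal to these. Hence the matrix $V$ with rows
$v_1^T,\dots,v_d^T$ satisfies $\|V^{-1}\|\le\Lambda$.

\textbf{Step 2.} We show that no overflow occurs. We have
$|\theta_{ai}|\le\Lambda\delta/2$, $|\beta_a|\le\delta$, $|\tau_a|\le1$,
$h\le\delta$ and $N\le\Lambda/4$. Every number to be delivered thus has modulus
at most
\[
\delta+N(\Lambda\delta+h)/2\le\delta+\Lambda^2\delta/4<\Lambda^2\delta/2 .
\]
In units of $h$, this is less than $\Lambda^{m+8}/2\le Q^\ell/2$. By
Lemma~\ref{comm}\,ii), the encoder takes $2d(\ell+N)$ rounds. On a complete
graph it takes $d\ell$ rounds. Both counts are within the stated bound.

\textbf{Step 3.} We bound the error. For each $a$, each agent $i$ rounds exactly
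once, with an error $\varepsilon_{ai}$ of modulus at most $h/2$. In both
versions of the encoder,
\[
\tilde\theta_a-\theta_a=\sum_{i\ne j(a)}\varepsilon_{ai},\qquad
\tilde\varphi_a-\varphi_a=\varepsilon_{a,j(a)}
+\tau_a\sum_{i\ne j(a)}\varepsilon_{ai}.
\]
A single rounding error changes $\tilde\omega$ by at most $\Lambda h/2$. It
changes the components of $(\tilde\xi_1;\dots;\tilde\xi_N)$ along small triples
by at most $h/2$ in norm. It changes the other components by at most
$\Lambda^3h/2$ in norm, because $1/\sigma<\Lambda$ for these triples and
$\sum_i\|E_i\|\le\Lambda$. Its total effect on $\Delta$ is therefore at most
$\Lambda^3h$. Hence
\begin{equation}\label{rho}
\sum_i\|\rho_i\|\le Nd\Lambda^3h\le\tfrac12\delta\Lambda^{-m-2}.
\end{equation}
By \eqref{FR} and \eqref{Delta},
$\|\Delta\|\le N\Lambda\delta/2+\delta\le\Lambda^2\delta$.

Finally, \eqref{Delta} and \eqref{NT} give
\[
F(u^+)=F(u)+P\Delta+\sum_iS_i^T\eta_i=\sum_i\big(S_i^T\eta_i+P\rho_i\big).
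\]
The last $d$ entries of this identity are \eqref{inv} for the new state. The
identity also shows that $e_i^+-\eta_i$ consists of the $i$th block of
$P\sum_j\rho_j$ and the last block of $P\rho_i$. Since $\|P\|\le\Lambda$,
\eqref{rho} yields $\|e_i^+-\eta_i\|\le\delta\Lambda^{-m-1}$. \qed

\subsection{Proof of Theorem~\ref{rough}}\label{aprough}

Put $W=Q^{N_0}$, $K=36\lceil\log_2W\rceil$ and $\varrho=1/(8K)$. Then
\begin{equation}\label{Kbig}
K/3\ge1+\log_2(4KW^2).
\end{equation}

\textbf{Step 1.} We construct the instances. Consider the tree of finite words
$v$ over $\{0,\dots,K-1\}$, and let $|v|$ denote the length of $v$. Define
centers by $z_\emptyset=0$ and $z_{vj}=z_v+8j\varrho^{|v|+1}$. Let
$I_v\subset I_v'$ be the closed intervals about $z_v$ with radii $\varrho^{|v|}$
and $3\varrho^{|v|}$. The intervals $I'_{vj}$, $0\le j<K$, are disjoint and lie
in $I_v$. Let $\psi_v$ be the continuous function that equals $1$ on $I_v$,
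vanishes outside $I'_v$, and is linear on the two remaining intervals.

Every word carries a pointer $p_v\in\{0,\dots,K-1\}$. Agent $1$ owns the
pointers with $|v|$ even, and agent $N_0+1$ owns those with $|v|$ odd. For each
agent $i$ put
\[
\Psi_i=\sum_{v:\ i\text{ owns }p_v}(z_{vp_v}-z_v)\psi_v,\qquad
f_i(x_i,z)=\tfrac12x_i^2-\int_0^z\Psi_i ,
\]
where an empty sum is $0$. Let $g_1(x_1)=Nx_1$ and $g_i=0$ for $i\ne1$, so that
$\chi=x_1$.

The series converge uniformly. The term of $v$ has slope at most $1/2$ in
modulus, and it varies only on $I_v'\setminus I_v$. These sets are pairwise
disjoint. Hence each $\Psi_i$, and also $\Psi=\sum_i\Psi_i$, is
$\frac12$-Lipschitz. So Assumption~\ref{A2} holds, and
$f=\frac12\|\bx\|^2-\int_0^{x_1}\Psi$ has the stated constants.

Following the pointers from the root gives an infinite path. Let $z^*$ be the
common point of the intervals $I_v$ along this path. At $z^*$, the function
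$\psi_v$ equals $1$ for $v$ on the path and $0$ otherwise. The series for $\Psi$
telescopes to $\Psi(z^*)=z^*$. Therefore $x_1^*=z^*$.

\textbf{Step 2.} We introduce a measure of uncertainty. Equip the compact space
of pointer assignments of each of the two owners with the uniform product
measure. Let $\mathcal F_v$ be the $\sigma$-field generated by that owner's
pointers at $v$ and its descendants. For a Borel set $A$ of assignments, put
\[
\sh_v(A)=\Pr\{\Pr(A\mid\mathcal F_v)>0\}.
\]
This is the least probability of an $\mathcal F_v$-event that contains $A$ up to
a null set. In particular, $\sh_v$ is subadditive. The pointer $p_v$ and the
subtrees of the children of $v$ are independent, so
\begin{equation}\label{shadow}
\sh_v(A)\le\prod_j\sh_{vj}(A),\qquad
\sh_v(A)\le\frac1K\sum_j\sh_{vj}\big(A\cap\{p_v=j\}\big).
\end{equation}
The second inequality refers to the owner of $p_v$. By inner regularity and
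monotone convergence, $\sh_v(A)$ is the supremum of $\sh_v$ over the compact
subsets of $A$.

\textbf{Step 3.} For $t=0,1,\dots$ we construct a word $v$ of length $t$, a
compact set $A$ of assignments for the owner of $p_v$, and a compact set $B$ for
the other owner. All pairs in $A\times B$ will have their path through $v$, and
will produce the same symbols of the two owners in the first $tN_0$ rounds.
Moreover,
\[
\sh_v(A)>\frac12,\qquad \sh_v(B)>\frac1{4W}.
\]
For $t=0$, take the whole spaces.

Suppose that stage $t$ is complete. The two owners are at distance at least
$N_0$ in both directions. Hence, on $A\times B$, the next $N_0$ symbols of each
owner depend only on its own assignment. The same holds for the decision
$x_1(tN_0)$ of agent 1.

Split $B$ according to the next $N_0$ symbols. If $t$ is odd, then $B$ belongs
to agent 1, and we split it further according to the smallest index $j_0$ for
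which $z_{vj_0}$ is nearest to $x_1(tN_0)$. There are at most $KW$ parts, so one
part $B'$ has $\sh_v(B')>1/(4KW^2)$. By the first inequality in \eqref{shadow},
fewer than $\log_2(4KW^2)$ indices $j$ have $\sh_{vj}(B')\le1/2$. By the second,
more than $K/3$ indices have $\sh_{vj}(A\cap\{p_v=j\})>1/4$. By \eqref{Kbig},
there is an index $j$, different from $j_0$ if $t$ is odd, such that
\[
\sh_{vj}(B')>\frac12,\qquad \sh_{vj}\big(A\cap\{p_v=j\}\big)>\frac14 .
\]
Split $A\cap\{p_v=j\}$ according to the next $N_0$ symbols, and keep a part $A'$
with $\sh_{vj}(A')>1/(4W)$. Replace $A'$ and $B'$ by compact subsets that
satisfy the same strict inequalities. The word $vj$, with $B'$ in the role of $A$
and $A'$ in the role of $B$, completes stage $t+1$.

\textbf{Step 4.} The sets of each owner are nonempty, compact and nested, so
some instance belongs to all stages. Consider this instance and an odd $t$. The
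centers of the children of $v$ are $8\varrho^{t+1}$ apart and $j\ne j_0$, so
$|x_1(tN_0)-z_{vj}|\ge4\varrho^{t+1}$. Since $x_1^*\in I_{vj}$,
\[
|x_1(tN_0)-x_1^*|\ge3\varrho^{t+1}.
\]
The convergence factor is therefore at least $\varrho^{1/N_0}$, which is the
stated bound. \qed

\end{document}
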